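# Differentially Private Least Squares for Multi-Participant ARX Systems with Unit Roots and Heavy-Tailed System Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Wang and Zhang protect the participants of a multi-participant ARX (MP-ARX) system by adding Laplacian noise to every message. They prove that, for a noise-free system, their algorithm is differentially private only if the system is asymptotically stable. This paper asks whether stability remains necessary when system noise is present. We first compute the exact privacy level for every symmetric log-concave system noise. Stability remains necessary for Gaussian noise, but not for noise with exponential tails. We then show that, under smooth heavy-tailed noise, every level of $\varepsilon$-differential privacy is attainable if and only if the system is not explosive. For unit roots of multiplicity $r$ and polynomial tails, the output noise scale required is of exact order $\varepsilon^{-(2r+1)}\ln^r(1/\varepsilon)$. If all roots lie on the unit circle and only the output is protected, the unmodified algorithm is also strongly consistent. For the integrator we determine the leading constant of the least noise scale. Two examples illustrate the results.

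## I. Introduction

In many identification problems, the inputs and the output of a system belong to different parties, none of whom wishes to disclose its data. Tan, Wang and Zhang [1] model this situation by MP-ARX systems. Each participant adds independent Laplacian noise to its signal, and a data center runs recursive least squares. A change in the sensitive data propagates through the dynamics, and the attacker may listen for as long as it likes. It is proved in [1] that every privacy level is attainable for an asymptotically stable system, and that stability is necessary. Subsequent encryption-based work [2] also assumes stability.

The necessity theorem [1, Theorem 3], however, assumes that the system noise is identically zero. The motivating examples of [1] are economic series, for which unit roots and heavy-tailed shocks are standard models. System noise accumulates through the same unstable modes that carry the sensitive information, and so might conceal it. Is stability still necessary for a noisy system, and if not, how much noise must the participants add?

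Differential privacy [3] has been studied extensively for linear systems [4], [5]. Noise correlated through known dynamics is used in [6]. Gaussian process noise enters the analysis of [7], which concerns approximate privacy on a finite horizon. Randomness already present in the data or the channel is used for privacy in [8], [9], and heavy-tailed noise is deliberately injected in [10]. Privacy amplification by iteration [11] spreads a discrepancy over many noise terms, an idea we also use, but its intermediate states are hidden and its guarantee is of Rényi type. In the setting of [1], every output is observed, the horizon is unbounded, and the likelihood ratio must be bounded at every observation. To our knowledge, the effect of system noise in this setting has not been determined.

We keep the algorithm and the privacy notion of [1], and make four contributions.

- The exact privacy level is shown to be the value of an $\ell_1$ control problem for every symmetric log-concave system noise (Theorem 1).
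- An unstable system can reach arbitrarily small $\varepsilon$ only if it is not explosive and its noise has no exponential moment. Conversely, smooth heavy-tailed noise suffices, and matching bounds are given on the privacy level (Theorems 2 and 3).
- Output privacy and almost sure convergence are obtained together when all roots lie on the unit circle (Theorem 4). In [1], this combination requires the absence of autoregressive terms.
- For the integrator with noise variance $\sigma^2$, tail index $\beta>2$ and adjacency radius $\delta$, the least output noise scale is asymptotic to $\frac{75(\beta-2)\delta^3}{8\sigma^2\varepsilon^3}\ln\frac1\varepsilon$ (Theorem 5).

Section II states the problem, Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

*Notation:* A sequence $h=(h_0,h_1,\dots)$ is identified with the power series $\sum_k h_kz^k$, and $e_k$ is the sequence $z^k$. Its usual norms are $\|h\|_1$, $\|h\|$ (Euclidean) and $\|h\|_\infty$. On a horizon $T$, sequences are truncated to their first $T$ entries. Multiplication by a polynomial $A$ with $A(0)=1$ is then a triangular matrix of determinant one, also written $A$. Positive constants $c,C$ may change from line to line, and never depend on the horizon or the Laplacian scales. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$. The law $L(0,b)$ has density $e^{-|x|/b}/(2b)$.

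## II. Problem formulation

Consider the MP-ARX system
$$A(z)y_{k+1}=\sum_{i=1}^m B_i(z)u_{i,k}+\omega_{k+1},\qquad k\ge0,\tag{1}$$
with zero initial conditions. Here $z$ is the backward shift,
$$A(z)=1-a_1z-\dots-a_pz^p,\qquad B_i(z)=b_{i,1}+\dots+b_{i,q_i}z^{q_i-1},$$
$p\ge1$ and $a_p\ne0$. Equivalently, $y_{k+1}=\theta^\top\varphi_k+\omega_{k+1}$, where $\theta$ lists the coefficients and $\varphi_k$ the corresponding outputs and inputs.

We call the system *stable* if $A$ has no zero in $|z|\le1$, *explosive* if $A$ has a zero in $|z|<1$, and *critical* otherwise. For a critical system, $r\ge1$ is the largest multiplicity of a zero on the unit circle.

For any $T_1\ge1$, the sensitive information of Participant $\mathcal P_0$ is $(y_1,\dots,y_{T_1})$, and that of $\mathcal P_i$, $i\geq 1$, is $(u_{i,0},\dots,u_{i,T_1-1})$. When this information is changed, all remaining inputs are held fixed and the subsequent outputs are generated by (1). The attacker reads every message up to an arbitrary time $T_2\ge T_1$.

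*Remark 1.* The attacker may know $\theta$, the remaining inputs and the law of the system noise. Probabilities are taken over both the added noise and the system noise, as in the proofs of [1, Theorems 1 and 2]. An attacker who knows the realization of the system noise faces the noise-free problem treated in [1].

## III. Main result

### A. Algorithm

We recall the algorithm of [1]. The participants send
$$\bar y_k=y_k+\eta_k,\qquad \bar u_{i,k}=u_{i,k}+\xi_{i,k},$$
where $\eta_k\sim L(0,b_0)$ and $\xi_{i,k}\sim L(0,b_i)$. The data center forms the regressor $\bar\varphi_k$ from these messages and computes
$$\bar P_{k+1}^{-1}=\bar P_k^{-1}+\bar\varphi_k\bar\varphi_k^\top,\qquad
\theta_{k+1}=\theta_k+\bar P_{k+1}\bar\varphi_k(\bar y_{k+1}-\bar\varphi_k^\top\theta_k),\tag{2}$$
with $\bar P_0^{-1}=\alpha I$, $\alpha>0$. From now on we write $b=b_0$.

### B. Privacy analysis

**Definition 1.** Let $\mathcal M(x)$ denote the messages up to time $T_2$ when the sensitive information of $\mathcal P_i$ is $x$. Given $\delta>0$, the *privacy level* $\varepsilon_i$ is the least $\varepsilon\in[0,\infty]$ such that
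$$\mathbb P(\mathcal M(x)\in D)\le e^\varepsilon\,\mathbb P(\mathcal M(x')\in D)$$
for all $T_2\ge T_1$, all $\|x-x'\|_1\le\delta$, all remaining inputs and all Borel sets $D$. The *propagated loss* is $\Gamma_i=\varepsilon_i-\delta/b_i$.

The term $\delta/b_i$ is the cost of the messages that carry $x$ directly. All bounds on $\Gamma_i$ below are uniform in $b_1,\dots,b_m$.

**Assumption 1.** The $\omega_k$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. All variables $\omega_k,\eta_k,\xi_{i,k}$ are independent.

**Assumption 2.** No $B_i$ shares a zero with $A$ in $|z|\le1$.

**Assumption 3.** The law of $\omega_k$ has a density $\rho=e^{-V}$ with $V\in C^2(\mathbb R)$ and $V''\le K$ for some $K>0$.

Assumptions 1 and 2 hold throughout this subsection, although Assumption 2 is not needed for statements about $\mathcal P_0$. Define
$$\mathcal D_0=\{\delta(a_j+a_{j+1}z+\dots+a_pz^{p-j}):1\le j\le p\},\qquad \mathcal D_i=\{\delta B_i\}\quad(i\ge1).$$
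Each $\mathcal D_i$ contains a polynomial $d^{(i)}$ sharing no zero with $A$ in $|z|\le1$, namely $d^{(0)}=\delta a_p$ and $d^{(i)}=\delta B_i$.

In the privacy proofs we index the noises from $0$. Put $X=\omega+A\eta$. Its first $T$ entries have the positive continuous density
$$e^{F_T(x)}=(2b)^{-T}\,\mathbb E\exp\big(-\|A^{-1}(x-\omega)\|_1/b\big).\tag{3}$$
If $\omega_k$ has density $e^{-V}$, the same convolution can be written as
$$e^{F_T(x)}=\mathbb E\exp\Big(-\sum_{k<T}V\big(x_k-(A\eta)_k\big)\Big).\tag{4}$$
For a sequence $w$, let
$$\Delta(w)=\sup_{T,x}|F_T(x+w)-F_T(x)|.$$
The function $\Delta$ is even and subadditive. By (3) and (4), respectively,
$$\Delta(Ah)\le\frac{\|h\|_1}b,\qquad \Delta(w)\le\sum_k\sup_x|V(x+w_k)-V(x)|.\tag{5}$$

**Lemma 1.** We have $\Delta(z^nw)\le\Delta(w)$ for $n\ge0$, and
$$\max_{d\in\mathcal D_i}\Delta(d)\le\Gamma_i\le\max_{d\in\mathcal D_i}\ \sup_{0<t\le1}\frac{\Delta(td)}t.$$

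**Proof.** Given $\omega_k,\eta_k$ for $k<n$, the first $n$ entries of $X$ are fixed and the others form a translate of a copy of $X$. This gives the first assertion.

Consider adjacent $x,x'$. The messages carrying $x$ directly are $x$ plus independent $L(0,b_i)$ variables. Their log-likelihood ratio has range $[-\|x-x'\|_1/b_i,\ \|x-x'\|_1/b_i]$.

The only other messages affected are the noisy outputs, from time $T_1+1$ if $i=0$ and from time $1$ otherwise. They are independent of the direct messages. Subtract their mean under $x$ and apply $A$. The result is distributed as $X$ under $x$ and as $X+w$ under $x'$, where by (1)
$$w=\sum_jt_jz^{n_j}d_j,\qquad d_j\in\mathcal D_i,\qquad\sum_j|t_j|\le1.$$
The worst log-likelihood ratio is therefore $\|x-x'\|_1/b_i+\Delta(w)$. Subadditivity gives the upper bound. Every $w\in\mathcal D_i$ arises from changing a single entry by $\delta$, which gives the lower bound. ∎

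Let $s=\sup\{t\ge0:\mathbb Ee^{t|\omega_0|}<\infty\}\in[0,\infty]$, with the convention $\infty\cdot0=0$.

**Theorem 1 (Exact privacy level).** For every system and every $b>0$,
$$\Gamma_i\ \ge\ \max_{d\in\mathcal D_i}\ \inf_{h\in\ell_1}\Big\{\frac{\|h\|_1}b+s\|d-Ah\|_1\Big\}.\tag{6}$$
Equality holds if $s=\infty$, or if $\omega_k$ has a density $e^{-V}$ with $V$ being $s$-Lipschitz. In particular, it holds for every symmetric log-concave noise.

**Proof.** Inequality (6) is trivial if $s=0$ or $\Gamma_i=\infty$. Otherwise fix $d\in\mathcal D_i$ and take $\mu\in\mathbb R^T$ with $\|\mu\|_\infty<s$ and $\|A^\top\mu\|_\infty<1/b$. Then $\mathbb Ee^{\langle\mu,X\rangle}<\infty$. Integrating $e^{F_T(x-d)}\le e^{\Gamma_i}e^{F_T(x)}$ against $e^{\langle\mu,x\rangle}$ gives $\langle\mu,d\rangle\le\Gamma_i$.

By linear programming duality, the supremum of $\langle\mu,d\rangle$ over these $\mu$ is the minimum in (6) on horizon $T$. The minimizers satisfy $\|h\|_1\le b\Gamma_i$. Taking a pointwise convergent subsequence as $T\to\infty$ and applying Fatou's lemma proves (6).

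In the two stated cases, (5) gives $\Delta(td)\le t(\|h\|_1/b+s\|d-Ah\|_1)$, and Lemma 1 gives equality. Finally, if $V$ is even and convex and $s<\infty$, then the slopes of $V$ increase to $s$, so $V$ is $s$-Lipschitz. ∎

*Remark 2.* For Gaussian or bounded noise, $\Gamma_i=\max_{d\in\mathcal D_i}\|d/A\|_1/b$, which is finite exactly when the system is stable. The necessity result of [1] thus extends to these noises. For Laplacian or logistic system noise, taking $h=0$ shows that every system has a finite privacy level.

To decide when the level can be made small, we need two lemmas. The first is a quantitative form of null controllability with vanishing energy [12].

**Lemma 2.** Let the system be critical, let $d$ be a polynomial, and put $f=d/A$.

1. We have $|f_k|\le C(k+1)^{r-1}$. If $d$ shares no zero with $A$ on the unit circle, then $\sum_{k<n}|f_k|\asymp n^r$ for large $n$.
2. For every $N\ge1$ there is a polynomial $h$ with $h_k=f_k$ for $k\le N$ and
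$$\|h\|_1\le CN^r,\qquad\|d-Ah\|^2\le C/N,\qquad\|Ah\|_1\le C.$$

**Proof.** For large $k$, partial fractions give $f_k=\sum_\zeta Q_\zeta(k)\zeta^{-k}$. Here $\zeta$ runs over the zeros of $A$, with multiplicities $r_\zeta$. The polynomial $Q_\zeta$ has degree at most $r_\zeta-1$, with equality if $d(\zeta)\ne0$. This bounds $|f_k|$.

Under the condition in part 1, averaging out the cross terms between distinct frequencies gives $\sum_{k<n}f_k^2\asymp n^{2r-1}$. Division by $\max_{k<n}|f_k|$ gives the lower bound on $\sum_{k<n}|f_k|$.

For part 2, let $h_k=f_k\chi(k/N)$, where $\chi$ is smooth and equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. It suffices to consider large $N$. Then $d-Ah$ is supported on $N\le k\le2N+p$. The factor $(1-z/\zeta)^{r_\zeta}$ of $A$ acts on $\zeta^{-k}Q_\zeta(k)\chi(k/N)$ by taking the $r_\zeta$-th backward difference of $Q_\zeta(k)\chi(k/N)$, which is $O(1/N)$. Hence $\|d-Ah\|_\infty\le C/N$, and all three bounds follow. ∎

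The next lemma bounds the loss from a small change by the loss per unit of a large change. Heavy tails make the latter small.

**Lemma 3.** Let the system be critical and let Assumption 3 hold. For every polynomial $d$, all $L\ge1/b$ and all $0<t\le L$,
$$\frac{\Delta(td)}t\le\frac{\Delta(Ld)}L+C\Big(\frac{L^r}b\Big)^{1/(r+1)}.$$

**Proof.** Take $h$ from Lemma 2 with $N=(bL)^{1/(r+1)}$, and put $v=d-Ah$. Mixtures of log-convex functions are log-convex. By (4), the function
$$t\longmapsto F_T(x+tv)+K\|v\|^2t^2/2$$
is therefore convex. Comparing its difference quotients at $t$ and $L$, for both $v$ and $-v$, gives
$$\Delta(tv)/t\le\Delta(Lv)/L+KL\|v\|^2/2.$$
By (5), replacing $v$ with $d$ changes each quotient by at most $\|h\|_1/b$. The result follows because $N^r/b=L/N=(L^r/b)^{1/(r+1)}$. ∎

**Theorem 2 (Attainability of every privacy level).** Let $d=d^{(i)}$.

1. If $A(\zeta)=0$ and $|\zeta|\le1$, then $\Gamma_i\ge s|d(\zeta)|$ for all $b$.
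2. If $A(\zeta)=0$ and $|\zeta|<1$, then $2\sinh(\Gamma_i/2)\ge|d(\zeta)|\sqrt{1-|\zeta|^2}/\sigma$ for all $b$.
3. If the system is not explosive, Assumption 3 holds, and $V'(x)\to0$ as $|x|\to\infty$, then $\Gamma_i\to0$ as $b\to\infty$.

**Proof.** 1) Evaluation at $\zeta$ gives $\|d-Ah\|_1\ge|d(\zeta)|$. Now apply (6).

2) We use the Chapman–Robbins argument [13]. Suppose $\Gamma_i<\infty$. The ratio $e^{F_T(X-d)-F_T(X)}$ has mean one and lies in $[e^{-\Gamma_i},e^{\Gamma_i}]$. Its variance is thus at most $(e^{\Gamma_i}-1)(1-e^{-\Gamma_i})=4\sinh^2(\Gamma_i/2)$. Its covariance with $\langle\mu,X\rangle$ is $\langle\mu,d\rangle$. Hence
$$\langle\mu,d\rangle^2\le4\sinh^2(\Gamma_i/2)\big(\sigma^2\|\mu\|^2+2b^2\|A^\top\mu\|^2\big).$$
Choose $\mu_k=\operatorname{Re}\big(\zeta^k\,\overline{d(\zeta)}/|d(\zeta)|\big)$. Then $\|\mu\|^2\le(1-|\zeta|^2)^{-1}$, and $\langle\mu,d\rangle=|d(\zeta)|$ for large $T$. Only the last $p$ entries of $A^\top\mu$ can be nonzero, and they vanish as $T\to\infty$.

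3) The stable case follows from (5) with $h=d/A$. In the critical case, $V'\to0$ and (5) give $\Delta(Ld')=o(L)$ as $L\to\infty$, uniformly in $b$, for each $d'\in\mathcal D_i$. Apply Lemmas 1 and 3, letting first $b\to\infty$ and then $L\to\infty$. ∎

We now find the rate in part 3. Let $\Omega:[0,\infty)\to[0,\infty)$ be continuous, increasing and concave, with $\Omega(L)=o(L)$ and $\Omega(L)\ge\ln L$ for large $L$. For large $b$, define $L$ and $\lambda_b$ by
$$L^{2r+1}=b\,\Omega(L)^{r+1},\qquad\lambda_b=\frac{\Omega(L)}L=\Big(\frac{L^r}b\Big)^{1/(r+1)}.\tag{7}$$
The solution is unique because $L^r(L/\Omega(L))^{r+1}$ is strictly increasing.

**Theorem 3 (Sharp order for critical systems).** Let the system be critical and let $b\to\infty$.

1. If Assumption 3 holds and $|V(x+t)-V(x)|\le C\Omega(|t|)$ for all $x,t$, then $\Gamma_i\le C\lambda_b$.
2. If $\mathbb E\,\omega_0^2e^{c_0\Omega(|\omega_0|)}<\infty$ for some $c_0>0$, then $\Gamma_i\ge c\lambda_b$.

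**Proof.** 1) For any polynomial $d$, (5) and concavity give $\Delta(Ld)\le C\Omega(L)$. Lemma 3, (7) and subadditivity then give
$$\Delta(td)\le C\lambda_b|t|\qquad\text{for all }t\in\mathbb R.\tag{8}$$
Now apply Lemma 1.

2) Write $\lambda=\lambda_b$ and $\Omega=\Omega(L)=\lambda L$. Let $n=\lfloor\gamma L/\lambda\rfloor$ for a small constant $\gamma\in(0,1)$. Then
$$n\lambda^2\le\gamma\Omega,\qquad n=o(L^2),\qquad n^r/b\sim\gamma^r\lambda.$$
Work on horizon $n$. Put $Y=\omega/A$, $\bar g=\max_{k<n}|(1/A)_k|\le Cn^{r-1}$, and
$$M=(1+4/c_0)\bar gL,\qquad \mathcal E=\{\|Y\|_\infty\le M\}.$$

We bound $\mathbb P(\mathcal E^c)$ by truncation, as in [14]. If $|t|\le c_0\lambda$ and $|x|\le L$, concavity gives $|tx|\le c_0\Omega(|x|)$. Consequently,
$$\mathbb E[e^{t\omega_0};\,|\omega_0|\le L]\le1+|t|\sigma^2/L+Ct^2\le1+C\lambda^2.$$
Apply Markov's inequality to the events $|\omega_k|>L$. Off these events, apply Chernoff's bound with parameter $c_0\lambda/\bar g$ to each $\pm Y_k$. For small $\gamma$ and large $b$, using $L\le e^\Omega$,
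$$\mathbb P(\mathcal E^c)\le CnL^{-2}e^{-c_0\Omega}+2ne^{-(c_0+4-C\gamma)\Omega}\le e^{-c_0\Omega}.$$

Let $f=d^{(i)}/A$, and choose $\tau_k\in\{-1,1\}$ with $\tau_kf_k=|f_k|$. For $t\geq 0$, define
$$Z(t)=\mathbb E\exp(-\|M\tau+tf-Y\|_1/b)=(2b)^ne^{F_n(MA\tau+td^{(i)})}.$$
On $\mathcal E$ we have $\|M\tau+tf-Y\|_1=\|M\tau-Y\|_1+t\|f\|_1$ and $\|M\tau-Y\|_1\le2nM$. Therefore
$$Z(t)\le e^{-t\|f\|_1/b}Z(0)+e^{-c_0\Omega},\qquad Z(0)\ge\tfrac12e^{-2nM/b}\ge\tfrac12e^{-C\gamma^r\Omega}.$$
The constants $C$ do not depend on $\gamma$, so we may fix $\gamma$ with $C\gamma^r\le c_0/2$. Take $t=\lceil b/\|f\|_1\rceil$, which is $O(1/\lambda)$ by Lemma 2. Then $Z(t)/Z(0)\le e^{-1}+o(1)$. Hence $t\Gamma_i\ge\Delta(td^{(i)})\ge1-o(1)$. ∎

*Remark 3.* For Student noise with more than two degrees of freedom, the choice $\Omega(L)=\ln(2+L)$ gives
$$\Gamma_i\asymp\Big(\frac{\ln^rb}b\Big)^{1/(2r+1)}.$$
Thus $\varepsilon$-differential privacy requires $b$ of order $\varepsilon^{-(2r+1)}\ln^r(1/\varepsilon)$, and this order suffices when $b_i=2\delta/\varepsilon$ for $i\ge1$. By part 2, no i.i.d. noise with a finite moment of order above two permits a smaller order. For a density proportional to $\exp(-(1+x^2)^{\nu/2})$ with $0<\nu<1$, the choice $\Omega(L)=L^\nu$ gives the order $\varepsilon^{-1-r(2-\nu)/(1-\nu)}$.

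### C. Performance analysis

Noise in the regressor generally biases Algorithm (2). The bias disappears if all roots lie on the unit circle, a phenomenon familiar from cointegrating regressions [15].

We use the following result [16, Lemma 1]. Let $\{w_t,\mathscr F_t\}$ be a martingale difference sequence with $\sup_t\mathbb E(|w_{t+1}|^{\beta'}\mid\mathscr F_t)<\infty$ a.s. for some $\beta'>2$. Let $\varphi_t$ be $\mathscr F_t$-measurable, and put $R_k=I+\sum_{t<k}\varphi_t\varphi_t^\top$. Then
$$\Big\|R_k^{-1/2}\sum_{t<k}\varphi_tw_{t+1}\Big\|^2=O\big(\ln(e+\|R_k\|)\big)\quad\text{a.s.}\tag{9}$$

**Theorem 4.** Suppose that all zeros of $A$ lie on the unit circle and that $\xi_{i,k}\equiv0$. Let Assumption 1 hold, with $\mathbb E|\omega_1|^{\beta'}<\infty$ for some $\beta'>2$. Let the vectors $(u_{1,k},\dots,u_{m,k})$ be i.i.d., centered and independent of the noises, with finite positive definite covariance. Then $\theta_k\to\theta$ a.s. for every $b>0$.

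If the system noise also satisfies the conditions of Theorem 2(3), then for every $\varepsilon>0$ and all large $b$, the algorithm is $\varepsilon$-differentially private for $\mathcal P_0$.

**Proof.** The privacy statement is Theorem 2(3). For convergence, put
$$X_t=\omega_t+A(z)\eta_t,\qquad\tilde\theta_k=\theta_k-\theta,\qquad U_k=\tilde\theta_k^\top\bar P_k^{-1}\tilde\theta_k.$$
All estimates below hold almost surely. The normal equations give
$$U_k=\alpha\tilde\theta_k^\top\tilde\theta_0+\tilde\theta_k^\top\sum_{t<k}\bar\varphi_tX_{t+1}.\tag{10}$$
By the Cauchy–Schwarz inequality, $U_k\le\alpha\|\tilde\theta_0\|^2+\sum_{t<k}X_{t+1}^2=O(k)$.

For a vector $x$, write $x^\top\bar\varphi_t=x_0(z)\bar y_t+\sum_ix_i(z)u_{i,t}$, where $\deg x_0<p$. For a polynomial $h$, filtering this sequence by $Ah$ gives the finite moving average
$$hx_0\,\omega_t+hx_0A\,\eta_t+\sum_ih(zx_0B_i+Ax_i)u_{i,t}.$$
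Young's convolution inequality and the ergodic theorem yield, uniformly in $x$,
$$\|Ah\|_1^2\,\frac{x^\top\bar P_k^{-1}x}k\ge\sigma^2\|hx_0\|^2+c\sum_i\|h(zx_0B_i+Ax_i)\|^2-o(1)\|x\|^2.\tag{11}$$
For $h=1$, the limiting form on the right is positive definite. Thus $\lambda_{\min}(\bar P_k^{-1})\ge ck$ eventually, and $\tilde\theta_k$ is bounded.

Next take $h$ from Lemma 2 with $d=1$. Then $\|Ah\|_1\le C$ and $\|hx_0\|^2\ge M_N\|x_0\|^2$, where
$$M_N=\min_{\|x_0\|=1,\ \deg x_0<p}\ \sum_{j\le N}(x_0/A)_j^2.$$
Each such $x_0/A$ has a pole on the unit circle and is not square summable. Monotonicity and compactness give $M_N\to\infty$. Setting $x=\tilde\theta_k$ in (11), and letting $k$ and then $N$ tend to infinity, shows that the first $p$ entries of $\tilde\theta_k$ tend to zero.

Only these entries multiply $\bar\varphi_t-\varphi_t$. Replacing $\bar\varphi_t$ with $\varphi_t$ on the right of (10) therefore changes it by $o(k)$. Apply (9) to $\omega_{t+1}$ and to each $\eta_{t+1-j}$, $0\le j\le p$. In the latter cases, include the whole sequence $\{\varphi_t\}$ in $\mathscr F_0$. Since $\|R_k\|$ grows at most polynomially and $\tilde\theta_k^\top R_k\tilde\theta_k\le2U_k+O(k)=O(k)$, we obtain $U_k=o(k)+O(\sqrt{k\ln k})$. Hence $\tilde\theta_k\to0$. ∎

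### D. Least noise with guaranteed differential privacy

We now determine the constant in Remark 3 for the integrator. Assumptions 1–3 hold throughout this subsection, together with the following one.

**Assumption 4.** $A(z)=1-z$, the density $\rho$ is even, and $\rho(x)\asymp(1+|x|)^{-\beta-1}$ for some $\beta>2$.

Put
$$\Lambda=\frac{\beta-2}3\ln b,\qquad\lambda_*=\Big(\frac{25(\beta-2)\ln b}{8\sigma^2b}\Big)^{1/3},\qquad\text{so that}\quad\frac8{75}\sigma^2\lambda_*^3b=\Lambda.$$
Below, $b\to\infty$ and $n=n(b)$ is an integer with $\lambda:=n/b\asymp\lambda_*$. In particular, $n\lambda^2=\lambda^3b\asymp\ln b$.

Let $\ell=b^{1/3}$ and
$$\rho_1(x)=\min\{\rho(x),\ell^{-\beta-1}\}\asymp(\ell+|x|)^{-\beta-1}.$$
Regard $\rho$ as the mixture $(\rho-\rho_1)+\rho_1$, and call $\omega_k$ *large* when it is drawn from the second component. This has probability $\varpi\asymp\ell^{-\beta}$, so
$$n\varpi=e^{-\Lambda+o(\ln b)}.\tag{12}$$

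Let $\omega^\circ\in\mathbb R^n$ have i.i.d. entries with density $(\rho-\rho_1)/(1-\varpi)$. These entries are symmetric and bounded by $C\ell$. Their cumulant function $\psi(\mu)=\ln\mathbb Ee^{\mu\omega_0^\circ}$ satisfies
$$\psi(0)=\psi'(0)=0,\qquad\psi''(\mu)\to\sigma^2\ \text{ uniformly for }\mu=O(\lambda).\tag{13}$$
Indeed, dominated convergence applies on $|x|\le1/\lambda$. The range $1/\lambda<|x|\le C\ell$ contributes at most $C\lambda^{\beta-2}e^{O((\ln b)^{1/3})}=o(1)$ to the tilted moments of order at most two.

Fix $C_0\ge1$. Call $G:\mathbb R^n\to\mathbb R$ *admissible* if, for all $w,t,j,k$,
$$|G(w+te_k)-G(w)|\le C_0\lambda|t|,\qquad|G(w+te_k)-G(w+te_j)|\le|t|\,|k-j|/b.\tag{14}$$
The following is a uniform version of Varadhan's lemma for moderate deviations (cf. [17]).

**Lemma 4.** Uniformly over admissible $G$ and $w\in\mathbb R^n$,
$$\ln\mathbb Ee^{G(w+\omega^\circ)}=\Psi(w)+o(\ln b),\qquad\Psi(w):=\max_{v\in\mathbb R^n}\Big\{G(w+v)-\frac{\|v\|^2}{2\sigma^2}\Big\}.$$

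**Proof.** Translates of admissible functions are admissible, so take $w=0$. Write $S_k(x)=x_0+\dots+x_k$. Summation by parts and (14) give
$$|G(v+x)-G(v)|\le\frac1b\sum_{k<n-1}|S_k(x)|+C_0\lambda|S_{n-1}(x)|.\tag{15}$$

1) Let $v$ attain $\Psi(0)$. Varying one coordinate shows that $|v_k|\le C_0\sigma^2\lambda$. Tilt the law of each $\omega_k^\circ$ by $e^{v_kx/\sigma^2}$. By (13), the new means are $v_k+o(\lambda)$, the variances are bounded, and the relative entropy is $\|v\|^2/(2\sigma^2)+o(\ln b)$. By (15) and Doob's inequality, the tilted expectation of $G(\omega^\circ)$ is $G(v)+o(n\lambda^2)+O(\lambda\sqrt n)$. Jensen's inequality gives the lower bound.

2) Fix an integer $R\ge2$, and split the indices into $R$ intervals of lengths $n_j\le2n/R$. Let $\Sigma_j$ be the sum of $\omega^\circ$ on interval $j$, and $M_j$ its largest absolute partial sum there. Let $\bar\omega$ equal $\Sigma_j/n_j$ on interval $j$. By (15),
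$$G(\omega^\circ)\le G(\bar\omega)+\frac{4\lambda}R\sum_jM_j.$$
For every $v$ we have $G(\bar\omega)\le\Psi(0)+\|v\|^2/(2\sigma^2)+C_0\lambda\|\bar\omega-v\|_1$. Minimizing coordinatewise gives
$$G(\bar\omega)\le\Psi(0)+\sum_j\max_{|\mu|\le C_0\lambda}\big(\mu\Sigma_j-n_j\sigma^2\mu^2/2\big).$$
Rounding $\mu$ toward zero to a multiple of $\lambda/R$ loses at most $\lambda M_j/R$. By independence,
$$\mathbb Ee^{G(\omega^\circ)-\Psi(0)}\le\prod_j\sum_\mu\mathbb E\exp\big(\mu\Sigma_j-n_j\sigma^2\mu^2/2+5\lambda M_j/R\big),$$
where $\mu$ takes at most $2C_0R+1$ values.

Doob's inequality gives $\mathbb Ee^{5\lambda M_j}\le8e^{n_j\psi(5\lambda)}$. By (13) and Hölder's inequality with exponents $R/(R-1)$ and $R$, each expectation in the product is at most $C\exp(Cn_j\lambda^2/R)$ for large $b$. Thus
$$\ln\mathbb Ee^{G(\omega^\circ)}\le\Psi(0)+C(\ln b)/R+C_R,$$
with $C$ independent of $R$. Let $b\to\infty$ and then $R\to\infty$. ∎

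**Theorem 5 (Sharp constant for the integrator).** Let $D_0=\delta$ and $D_i=\delta|B_i(1)|$ for $i\ge1$. Under Assumptions 1–4,
$$\Gamma_i\sim\frac{D_i}2\Big(\frac{25(\beta-2)\ln b}{\sigma^2b}\Big)^{1/3}\qquad(b\to\infty).$$
Consequently, the infimum $b^*(\varepsilon)$ of the scales giving $\varepsilon$-differential privacy for $\mathcal P_0$ satisfies
$$b^*(\varepsilon)\sim\frac{75(\beta-2)\delta^3}{8\sigma^2\varepsilon^3}\ln\frac1\varepsilon\qquad(\varepsilon\to0).$$

**Proof.** The only element $d$ of $\mathcal D_i$ has the form $\pm D_i+(1-z)h$ with $h$ a polynomial. By (5),
$$\Delta(td)=\Delta(tD_ie_0)+O(|t|/b),\tag{16}$$
so it suffices to study $\Delta(te_0)$.

For admissible $G$, put $Z(t)=\mathbb Ee^{G(\omega+te_0)}$, where $\omega\in\mathbb R^n$. Write $Z=Z_0+Z_1$, where $Z_0$ is the contribution of the event that no $\omega_k$ is large. By (12) and Lemma 4,
$$\ln Z_0(t)=\Psi(te_0)+o(\ln b).\tag{17}$$
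For $0\le j,k<n$, define
$$\kappa_k^j=\big(\lambda-k/b-|k-j|/b\big)_+.$$
With $\tau=j/n$, direct summation gives, uniformly in $j$,
$$\frac{\sigma^2}2\|\kappa^j\|^2=\sigma^2\lambda^3b\Big(\frac{(1-\tau)^2(1+5\tau)}{12}+o(1)\Big).\tag{18}$$
The fraction has maximum $8/75$ on $[0,1]$, attained at $\tau=1/5$. Fix $\gamma\in(0,1)$.

**1) Lower bound.** Let $n=\lfloor(1-\gamma)^{1/3}\lambda_*b\rfloor$, and define
$$\mu_k^*=\lambda-k/b,\qquad x=\sigma^2\mu^*,\qquad G(w)=-\|A^{-1}(w-x)\|_1/b.$$
This $G$ is admissible, and $Z(t)=(2b)^ne^{F_n(x-te_0)}$. Put $J=\sigma^2\|\mu^*\|^2/2$, so that
$$J\sim\sigma^2\lambda^3b/6\sim\tfrac{25}{16}(1-\gamma)\Lambda.$$
Taking $v=x$ in $\Psi(0)$ gives $\ln Z(0)\ge-J-o(\ln b)$.

If $\|A^\top\mu\|_\infty\le1/b$, then $G(w)\le\langle\mu,w-x\rangle$ for all $w$, and (13) gives
$$\ln\mathbb Ee^{\langle\mu,\,\omega^\circ-te_0-x\rangle}=-t\mu_0-J+\frac{\sigma^2}2\|\mu-\mu^*\|^2+o(\ln b).\tag{19}$$
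Choose an integer multiple $t$ of $D_i$ with $\lambda t\sim\gamma\Lambda$. We bound three contributions to $Z(-t)$.

- *No large variable.* Taking $\mu=\mu^*$ in (19) gives at most $e^{-J-\gamma\Lambda+o(\ln b)}$.
- *Exactly one large variable, at index $j$.* Take $\mu=\mu^*-\kappa^j$, that is, $\mu_k=\min\{\mu_k^*,|k-j|/b\}$. Then $\|A^\top\mu\|_\infty\le1/b$ and $\mu_0\ge0$. Since $\mu_j=0$, the large variable drops out. By (12), (18) and (19), the sum over $j$ is at most $e^{-\Lambda-J+(1-\gamma)\Lambda+o(\ln b)}$.
- *At least two large variables.* Since $G\le0$, the contribution is at most $(n\varpi)^2=e^{-2\Lambda+o(\ln b)}$. Moreover, $2\Lambda\ge J+\gamma\Lambda$ for large $b$.

Hence $\ln Z(-t)\le-J-\gamma\Lambda+o(\ln b)$, and so $\Delta(te_0)\ge(1-o(1))\lambda t$. Subadditivity, (16) and Lemma 1 give
$$\liminf_{b\to\infty}\Gamma_i/(D_i\lambda_*)\ge(1-\gamma)^{1/3}.$$

**2) Upper bound.** Now let $n=\lceil(1+\gamma)\lambda_*b\rceil$ and $L=\gamma\lambda^2b$. We claim that, uniformly over admissible $G$,
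$$Z(L)\le e^{\lambda L+o(\ln b)}Z(0).\tag{20}$$

Split $Z_1(L)$ according to the first large index $j$. By (14), replacing $Le_0$ with $Le_j$ changes $G$ by at most $\lambda L$. We then absorb $L$ into the $j$-th integration variable, using
$$\rho_1(x-L)\le C(1+L/\ell)^{\beta+1}\rho_1(x),\qquad L/\ell=O((\ln b)^{2/3}).$$
This gives $Z_1(L)\le e^{\lambda L+o(\ln b)}Z_1(0)$.

To bound $Z_0(L)$, fix $j=\lfloor n/5\rfloor$. For $0\le H\le(1+\sigma^2)\lambda^2b$ we have
$$\ln Z_1(0)\ge\Psi(He_j)-\Lambda-o(\ln b).\tag{21}$$
To see this, keep only the configurations with exactly one large variable, whose index is within $n/\ln b$ of $j$ and whose value lies in $[H,H+\ell]$. Their total probability is $e^{-\Lambda+o(\ln b)}$. Realize each of them by overwriting one entry of $\omega^\circ$. By (14), $G$ then differs from $G(\omega^\circ+He_j)$ by at most $C\lambda\ell+H\lambda/\ln b=o(\ln b)$. Lemma 4 proves (21).

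Let $(t,v)$ maximize
$$G(te_0+v)-\frac{\|v\|^2}{2\sigma^2}-\lambda t$$
over $[0,L]\times\mathbb R^n$, and call the maximum $\Phi$. Then $\Psi(Le_0)\le\lambda L+\Phi$. By (17), it remains to show that $\Phi\le\ln Z(0)+o(\ln b)$. If $t=0$, then $\Phi=\Psi(0)$ and this follows from (17).

Suppose $t>0$, and put $\mu=v/\sigma^2$. Transferring a small amount from $t$ to $v_0$ leaves $G$ unchanged, so optimality gives $\mu_0\ge\lambda$. Transferring a small amount from $v_0$ to $v_k$ and using (14) gives $\mu_k\ge\mu_0-k/b\ge\lambda-k/b$.

Put $\kappa=\kappa^j$ and $H=t+\sigma^2\sum_k\kappa_k\le(1+\sigma^2)\lambda^2b$. Use $v-\sigma^2\kappa$ as a candidate in $\Psi(He_j)$. By (14) and $j/b\le\lambda$,
$$\Psi(He_j)\ge\Phi+\sigma^2\sum_k\kappa_k\Big(\mu_k-\frac{|k-j|}b\Big)-\frac{\sigma^2}2\|\kappa\|^2\ge\Phi+\frac{\sigma^2}2\|\kappa\|^2.$$
By (18) and the choice of $n$, the last term exceeds $\Lambda$ for large $b$. Together with (21), this proves (20). Applying (20) to $w\mapsto G(Le_0-w)$ and using the symmetry of $\omega$, we obtain
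$$|\ln Z(L)-\ln Z(0)|\le\lambda L+o(\ln b).\tag{22}$$

We apply (22) to the attacker's observations. Bounds on density ratios pass to marginals, so it suffices to consider $T>n$. Fix $x\in\mathbb R^T$, and let $G(w)$ be the log-density of $X$ at $x$ given $(\omega_0,\dots,\omega_{n-1})=w$. Then $\ln Z(t)=F_T(x-te_0)$.

This $G$ is admissible, with $C_0$ independent of $b,T,x$. Indeed, $e_k-e_j=Ah$ with $\|h\|_1=|k-j|$, which gives the second condition in (14). For the first, move the shift $te_k$ to $te_n$ at a cost of at most $\lambda|t|$. Conditioning on $\eta_0,\dots,\eta_{n-1}$ as in Lemma 1, the shift $te_n$ costs at most $\Delta(te_0)$. This is at most $C\lambda|t|$ by (8) with $\Omega(\cdot)=\ln(2+\cdot)$.

Thus $\Delta(Le_0)\le\lambda L+o(\ln b)$. Since $\lambda L\asymp\gamma\ln b$ and $\sqrt{L/b}=\sqrt\gamma\,\lambda$, Lemma 3 gives
$$\sup_{0<t\le L}\Delta(te_0)/t\le(1+C\sqrt\gamma+o(1))\lambda.$$
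By (16) and Lemma 1, $\limsup_{b\to\infty}\Gamma_i/(D_i\lambda_*)\le(1+\gamma)(1+C\sqrt\gamma)$.

Letting $\gamma\to0$ in both bounds proves the first assertion. Finally, $\varepsilon_0\ge\delta/b$ forces $b^*(\varepsilon)\to\infty$ as $\varepsilon\to0$. Inverting $\varepsilon_0\sim\delta\lambda_*$ gives the second assertion. ∎

*Remark 4.* The most revealing observation is a gradual drift over about $n$ steps. The Laplacian noise limits how quickly its slope can decay. If the drift is too steep, it is better explained by one large shock, one fifth of the way through the window, and that shock absorbs the sensitive change. The competition between Gaussian fluctuations and one jump at the scale $\sqrt{n\ln n}$ is classical for sums [14], [18], and assigning a fixed cost to each jump of a path is the principle of [19]. Here that competition is resolved uniformly over all noisy observations of the path.

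## IV. Examples

**Example 1.** Take the system of [1, Example 1], where $A=(1-z/2)(1+3z/4)$, $B_1=1+2z$, and the system noise is Gaussian. Then
$$(1/A)_k=\tfrac25\,2^{-k}+\tfrac35(-\tfrac34)^k,\qquad(B_1/A)_k=2^{1-k}-(-\tfrac34)^k,$$
with $\ell_1$ norms $8/3$ and $14/3$. The two elements of $\mathcal D_0$ give $\|d/A\|_1=5\delta/3$ and $\delta$. Theorem 1 yields the exact levels
$$\varepsilon_0=\frac{8\delta}{3b},\qquad\varepsilon_1=\frac\delta{b_1}+\frac{14\delta}{3b}.$$
The sufficient conditions of [1] have the constants $7.864$ and $23.594$ in place of $8/3$ and $14/3$.

**Example 2.** Let a stock variable accumulate investments and shocks according to $y_{k+1}=y_k+u_{1,k}+\omega_{k+1}$. Three noise laws of unit variance give the following privacy levels for $\mathcal P_0$.

| System noise | $\varepsilon_0$ | Obtained from |
|---|---|---|
| Gaussian | $\infty$ for every $b$ | Theorem 1 |
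| Laplacian | $\sqrt2\,\delta+\delta/b$ | Theorems 1 and 2(1) |
| Rescaled Student, $\beta>2$ degrees of freedom | $\sim\frac\delta2\big(25(\beta-2)\ln b/b\big)^{1/3}$ | Theorem 5 |

Only in the last case can every prescribed level be reached. With unperturbed inputs as in Theorem 4, the estimates then also converge almost surely to the true parameters.

## V. Conclusions

Whether the algorithm of [1] needs stability depends on the tail of the system noise. Stability is necessary for any finite privacy level when the noise has all exponential moments. Log-concave exponential tails give an unstable system a finite level that cannot be made arbitrarily small. Under smooth heavy tails, every level is attainable exactly for non-explosive systems. We found the order of the required noise for all critical systems and its leading constant for the integrator. We also showed that output privacy and strong consistency coexist when all roots lie on the unit circle.

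As in [1], calibrating the added noise requires prior information about the system, here including its noise law. The leading constant for other critical systems, and the case of inputs generated by feedback, remain open.
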